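\documentclass[a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{o_{\mathbb P}(1)}

\title{Estimation for High-Dimensional Hawkes Processes with Inhibition: A Direct Martingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the three theorems of Belmabrouk, Ben Alaya and Erny on a balanced mean-field Hawkes process: its long-time approximation by a Cox--Ingersoll--Ross (CIR) process, and the consistency and asymptotic normality of their estimators. The main step is to apply It\^o's formula to the inverse and to the logarithm of the shifted potential. No truncation or stochastic flow is needed. The first two theorems are obtained with no relation between the population size and the time horizon. The third is obtained, with one coefficient corrected, under a necessary and sufficient condition on the shift.
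\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} describe events whose rate depends on the events that came before, such as the spikes of a neural network or the orders sent to a market. Belmabrouk, Ben Alaya and Erny \cite{BBE} study a system of $N$ exciting and $N$ inhibiting particles with a common potential~$X^N$. Each particle fires at rate $a(X^N_{t-})_+$, where $z_+=\max(z,0)$, and
\begin{equation}\label{eq:XN}
X^N_t=x+\alpha\int_0^t\left(v_0-X^N_s\right)ds+\frac1{\sqrt N}\left(Z^+_t-Z^-_t\right).
\end{equation}
Here $x,v_0,\alpha,a$ are positive, and $Z^+,Z^-$ count the events of the two populations. These counting processes have no common jump, and each has intensity $Na(X^N_{t-})_+$. For large~$N$, the potential is close to the CIR process \cite{CIR}
\begin{equation}\label{eq:Xbar}
d\bar X_t=\alpha\left(v_0-\bar X_t\right)dt+\sqrt{2a\bar X_t}\,dB_t,\qquad \bar X_0=x.
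\end{equation}

Building on the statistical theory of the CIR process \cite{BK}, the authors of \cite{BBE} estimate $(v_0,a,\alpha)$ from the quadratic variation and two time averages of $X^N$ over $[0,T]$. They transfer limit theorems from $\bar X$ to $X^N$ through five successive comparisons. This requires a cut-off of the square root, a regularization in time, bounds on hitting probabilities, and three derivatives of a stochastic flow. The resulting theorems assume $4a<\alpha v_0$, together with $\log N\gg T^2$ for the approximation and the consistency, and $\log N\gg T^{7/2}$ for the asymptotic normality. We know of no other proof of them.

We study the time averages directly on $X^N$. The generator of $X^N$ involves a symmetric second difference, which is explicit for $1/y$ and for $\log y$. The first function controls the time spent near zero, uniformly in~$N$. The second, together with~\eqref{eq:XN}, writes the estimation errors as martingales plus small remainders. Consistency then follows from a variance bound, and normality from the martingale central limit theorem. The CIR process plays no role in these two proofs. The approximation theorem needs one more application of It\^o's formula, in dimension one.

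The shorter argument also gives more. It works under $2a<\alpha v_0$, it removes the exponential growth conditions on~$N$, and it yields the Gaussian limit of the estimator of~$a$ at the scale $\sqrt{NT}$, which is left open in \cite[Section~3]{BBE}. Two points in the printed statement of \cite[Theorem~3.4]{BBE} need correcting; see Remark~\ref{rem:corr}.

The tools have well-known sources. Reducing a time average to a martingale through a Poisson equation is classical \cite{Bhat,GM}. Mattingly, Stuart and Tretyakov \cite{MST} evaluate the solution for a limiting diffusion along an approximating process, as we do. In \cite{BBE}, the logarithm is applied to~$\bar X$ (Section~7), the quadratic variation of $X^N$ is decomposed as below (Section~6.2), and negative powers of the shifted potential serve as Lyapunov functions (Appendix~B). What we change is to keep the negative term of the Lyapunov inequality, which is discarded there, and to use it to apply the logarithm to $X^N$ itself. Our comparison of one-dimensional laws follows the method of Talay and Tubaro \cite{TT}. For Hawkes processes, this method was used by Erny, L\"ocherbach and Loukianova \cite{ELL}, who obtain a rate uniform in time when the square root of the rate function is smooth and Lipschitz and $\alpha$ is large. The derivatives of the CIR semigroup are computed as in \cite{Alf,AL}.

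Section~\ref{sec:stat} recalls the estimators and Section~\ref{sec:main} states the results. Theorems~\ref{T1}, \ref{T2} and~\ref{T3} are proved in Sections~\ref{sec:T1}, \ref{sec:T2} and~\ref{sec:T3}. The appendices collect three standard facts.

\section{Statistical model}\label{sec:stat}

The path $(X^N_t)_{0\le t\le T}$ is observed, $N$ and $x$ are known, and $(v_0,a,\alpha)$ is to be estimated. Fix a sequence of shifts such that, for the values of $N$ considered,
\begin{equation}\label{eq:eta}
3N^{-1/2}\le\eta_N\le1,\qquad \eta_N\underset{N\to\infty}{\longrightarrow}0.
\end{equation}
The assumption $N^{-1/2}\ll\eta_N\ll1$ of \cite{BBE} implies~\eqref{eq:eta} for large~$N$. Set
\[
I^N_T=\frac1T\int_0^TX^N_s\,ds,\quad J^N_T=\frac1T\int_0^T\frac{ds}{X^N_s+\eta_N},\quad
\bar I_T=\frac1T\int_0^T\bar X_s\,ds,\quad \bar J_T=\frac1T\int_0^T\frac{ds}{\bar X_s}.
\]
The estimators of \cite{BBE} are
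\[
\widehat v_0^N(T)=I^N_T,\qquad
\widehat a^N(T)=\frac{[X^N]_T}{2TI^N_T},\qquad
\widehat\alpha^N(T)=\frac{\widehat a^N(T)}{I^N_T-1/J^N_T},
\]
where $[X^N]_T=(Z^+_T+Z^-_T)/N$ is the quadratic variation. They may be given any value when a denominator vanishes, since the probability of this event will tend to zero. Throughout, we write
\[
b=\alpha v_0-a,\qquad\text{so that}\qquad v_0-\frac b\alpha=\frac a\alpha.
\]

\section{Main results}\label{sec:main}

The next four statements are numbered like their counterparts in \cite{BBE}. For $g$ of class $C^3_b$, we denote by $\|g\|_{3,\infty}$ the sum of the supremum norms of $g$ and of its derivatives up to order three. Unless stated otherwise, $C$ is a constant that depends only on $(v_0,a,\alpha,x)$ and may change from line to line. The notation $N,T\to\infty$ allows any sequence along which both tend to infinity.

\begin{theorem}\label{T1}
Assume that $2a<\alpha v_0$. For all $g\in C^3_b(\R^3)$ and $T\ge1$,
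\[
\left|\E\left[g\left(X^N_T,I^N_T,J^N_T\right)\right]-\E\left[g\left(\bar X_T,\bar I_T,\bar J_T\right)\right]\right|
\le C\|g\|_{3,\infty}\left(\eta_N+T^{-1/2}\right).
\]
In particular, the left-hand side tends to zero as $N,T\to\infty$.
\end{theorem}

For the potential alone, the rate is uniform in time. This sharpens the bound of \cite[Corollary~3.2]{BBE}, which is of order $N^{-1/2}e^{T/\varepsilon}+T\varepsilon$.

\begin{proposition}\label{prop:marg}
For any positive $v_0,a,\alpha$, there is a constant $C$, independent of~$x$, such that for all $g\in C^3_b(\R)$, $N\ge1$ and $T>0$,
\[
\left|\E\left[g\left(X^N_T\right)\right]-\E\left[g\left(\bar X_T\right)\right]\right|\le C(1+x)\|g\|_{3,\infty}N^{-1/2}.
\]
\end{proposition}

We turn to the statistical results.

\begin{theorem}[Consistency]\label{T2}
If $2a<\alpha v_0$, then $(\widehat v_0^N(T),\widehat a^N(T),\widehat\alpha^N(T))$ converges in probability to $(v_0,a,\alpha)$ as $N,T\to\infty$.
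\end{theorem}

\begin{theorem}[Asymptotic normality]\label{T3}
Assume that $2a<\alpha v_0$, and let $(G_I,G_J,G_a)$ be a centered Gaussian vector with covariance matrix
\[
\begin{pmatrix}
2av_0/\alpha^2&-2a/(\alpha b)&0\\
-2a/(\alpha b)&2a\alpha/b^3&0\\
0&0&a/(2v_0)
\end{pmatrix}.
\]
If $N,T\to\infty$ with $\sqrt T\,\eta_N\to0$, then
\[
\left(\sqrt T\left(\widehat v_0^N(T)-v_0\right),\sqrt{NT}\left(\widehat a^N(T)-a\right),\sqrt T\left(\widehat\alpha^N(T)-\alpha\right)\right)
\xrightarrow{\ \mathcal L\ }\left(G_I,\,G_a,\,-\frac{\alpha^2}aG_I-\frac{b^2}aG_J\right).
\]
In particular, $\sqrt T(\widehat a^N(T)-a)\to0$ in probability. Conversely, if $N,T\to\infty$ and $\sqrt T\,\eta_N$ does not tend to zero, then $\sqrt T(\widehat\alpha^N(T)-\alpha)$ has no centered Gaussian limit.
\end{theorem}

For example, with $\eta_N=3N^{-1/2}$, the condition is simply $T=o(N)$.

\begin{remark}\label{rem:corr}
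Theorem~\ref{T3} contains \cite[Theorem~3.4]{BBE}, up to two necessary corrections.

First, that statement has no condition linking $\eta_N$ to~$T$, although the error bound in its proof contains the term $T^{3/2}\eta_N$. The choice $\eta_N=1/\log\log N$, $N=\lceil e^{T^4}\rceil$ meets its hypotheses, and its conclusion then fails by the converse above. The same converse shows that Theorem~\ref{T3} covers every case in which a centered Gaussian limit exists.

Second, the coefficient of $G_J$ is printed there as $-a/(v_0-a/\alpha)^2$. The last display of \cite[Section~7]{BBE} in fact gives $-b^2/a$, as here. The limit variance for $\widehat\alpha^N(T)$ is then $2\alpha$.
\end{remark}

These variances agree with the simulations in \cite[Table~1]{BBE}. For $(v_0,a,\alpha)=(4,1.5,2)$, the three limit variances are $3$, $0.1875$ and~$4$. The mean squared errors reported for $N=2000$ and $T=300$, multiplied by $T$, $NT$ and $T$, are $3.03$, $0.194$ and $4.43$.

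\section{Proof of Theorem~\ref{T1}}\label{sec:T1}

From now on we drop the superscript $N$ and write
\[
h=N^{-1/2},\qquad \eta=\eta_N,\qquad Y_t=X_t+\eta.
\]
The letter $z$ denotes a value of $X$, and $y=z+\eta$ the corresponding value of~$Y$. The following elementary facts are checked in Appendix~\ref{sec:B}.

\begin{lemma}\label{L1}
For all $t\ge0$, we have $X_t>-h$, $\E[Z^\pm_t]<\infty$ and $\E|X_t|\le x+v_0+2$.
\end{lemma}

The compensated processes $\widetilde Z^\pm_t=Z^\pm_t-ah^{-2}\int_0^t(X_s)_+ds$ are therefore orthogonal square-integrable martingales. For $\phi\in C^1((-h,\infty))$ with bounded derivative, It\^o's formula reads
\begin{equation}\label{eq:ito}
\phi(X_t)=\phi(x)+\int_0^tA\phi(X_s)\,ds+\sum_\pm\int_0^t\left[\phi(X_{s-}\pm h)-\phi(X_{s-})\right]d\widetilde Z^\pm_s,
\end{equation}
where
\[
A\phi(z)=\alpha(v_0-z)\phi'(z)+az_+\,\frac{\phi(z+h)+\phi(z-h)-2\phi(z)}{h^2}.
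\]
Jump terms are read as zero at states $z\le0$, from which no jump occurs. The last term of~\eqref{eq:ito} has bounded integrands, so it is a square-integrable martingale. The generator of $\bar X$ is $\bar A\phi(z)=\alpha(v_0-z)\phi'(z)+az\phi''(z)$.

Theorem~\ref{T1} follows from Proposition~\ref{prop:marg} and the following law of large numbers.

\begin{proposition}\label{prop:lln}
Assume that $2a<\alpha v_0$. For all $T\ge1$,
\begin{align*}
\E|I_T-v_0|+\E|J_T-\alpha/b|&\le C\left(T^{-1/2}+\eta\right),\\
\E|\bar I_T-v_0|+\E|\bar J_T-\alpha/b|&\le CT^{-1/2}.
\end{align*}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:lln}}

The key computation is the following.

\begin{lemma}\label{lem:key}
For $z>-h$ and $y=z+\eta$,
\[
A\left(\frac1y\right)\le\frac\alpha y-\frac{\alpha v_0-2a}{y^2}
\qquad\text{and}\qquad
A(\log y)=\frac by-\alpha+r(y),
\]
where $\alpha\eta/y\le r(y)\le\alpha\eta/y+a\eta/y^2$.
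\end{lemma}

\begin{proof}
By~\eqref{eq:eta} we have $y>2h$, and $y-z_+=\min(y,\eta)$ lies between $h^2/y$ and~$\eta$. Hence
\begin{equation}\label{eq:sandwich}
\frac1y-\frac\eta{y^2}\le\frac{z_+}{y^2}\le\frac{z_+}{y^2-h^2}\le\frac1y.
\end{equation}
Since $v_0-z=v_0+\eta-y$, the definition of $A$ gives exactly
\begin{align*}
A\left(\frac1y\right)&=\frac\alpha y-\frac{\alpha(v_0+\eta)}{y^2}+\frac{2a}y\cdot\frac{z_+}{y^2-h^2},\\
A(\log y)&=\frac{\alpha(v_0+\eta)}y-\alpha-a\cdot\frac{z_+}{h^2}\log\frac{y^2}{y^2-h^2}.
\end{align*}
The first claim follows from the last inequality in~\eqref{eq:sandwich}. For the second, the bounds $1-1/s\le\log s\le s-1$ place $z_+h^{-2}\log(y^2/(y^2-h^2))$ between the two middle terms of~\eqref{eq:sandwich}.
\end{proof}

{\it Step~1. Time spent near zero.} Let $\kappa=\alpha v_0-2a>0$. Since $\alpha/y\le\alpha^2/(2\kappa)+\kappa/(2y^2)$, taking expectations in~\eqref{eq:ito} with $\phi=1/y$ gives
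\begin{equation}\label{eq:neg}
\E\left[\frac1{Y_T}\right]+\frac\kappa2\,\E\int_0^T\frac{ds}{Y_s^2}\le\frac1x+\frac{\alpha^2T}{2\kappa}\le CT.
\end{equation}
As $1/y\le1+1/y^2$, we also have $\E[J_T]\le C$.

{\it Step~2. Martingale decompositions.} Let $M$ and $L$ be the martingales in~\eqref{eq:ito} for $\phi=z$ and $\phi=\log y$. Dividing~\eqref{eq:ito} by $T$, we obtain
\begin{align}
\alpha(I_T-v_0)&=\frac{M_T}T+\frac{x-X_T}T,\label{eq:I}\\
bJ_T-\alpha&=-\frac{L_T}T+\frac{\log(Y_T/Y_0)}T-R_T,\qquad R_T=\frac1T\int_0^Tr(Y_s)\,ds.\label{eq:J}
\end{align}
The remainders satisfy
\begin{equation}\label{eq:rem}
\E|x-X_T|\le C,\qquad \E|\log(Y_T/Y_0)|\le C+\log T,\qquad \E|R_T|\le C\eta.
\end{equation}
The first bound is Lemma~\ref{L1}. For the second, note that $x\le Y_0\le x+1$ and $|\log y|\le\log(y+1/y)$. Jensen's inequality and~\eqref{eq:neg} then give $\E|\log Y_T|\le\log\E[Y_T+1/Y_T]\le\log(CT)$. The third bound follows from Lemma~\ref{lem:key} and~\eqref{eq:neg}.

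Jumps occur at total rate $2az_+/h^2$. Those of $M$ have size $h$, and those of $L$ have size $|\log(1\pm h/y)|\le2h/y$. Since $z_+\le y$,
\begin{equation}\label{eq:var}
\E[M_T^2]=2a\,\E\int_0^T(X_s)_+ds\le CT,\qquad \E[L_T^2]\le8aT\,\E[J_T]\le CT.
\end{equation}
Inserting~\eqref{eq:rem} and~\eqref{eq:var} in~\eqref{eq:I} and~\eqref{eq:J} proves the first inequality of the proposition.

{\it Step~3. The CIR process.} Take any $\eta\in(0,1]$. For $z\ge0$, the second-order terms of $\bar A(1/y)$ and $\bar A(\log y)$ are $2az/y^3\le2a/y^2$ and $-az/y^2=-a/y+a\eta/y^2$. So Lemma~\ref{lem:key} holds for~$\bar A$. Moreover $\bar X\ge0$ and $\E[\bar X_t]\le x+v_0$. Steps~1 and~2 therefore apply to $Y=\bar X+\eta$, with $dM=\sqrt{2a\bar X}\,dB$ and $dL=dM/Y$, which satisfy~\eqref{eq:var}. Letting $\eta\downarrow0$ and using Fatou's lemma gives the second inequality. \qed

\subsection{Proof of Proposition~\ref{prop:marg}}

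For $w\ge0$, let $u(t,w)=\E_w[g(\bar X_t)]$, where the subscript is the starting point. With primes denoting derivatives in~$w$, Lemma~\ref{lem:semi} states that $\partial_tu=\bar Au$ and that $u',u'',u'''$ are bounded by $e^{-\alpha t}\|g\|_{3,\infty}$.

Since $X+h$ is positive, we may apply It\^o's formula to $u(T-s,X_s+h)$. When $X_s=z$, its drift is, with $w=z+h$ and the time argument $T-s$ omitted,
\[
\alpha h\,u'(w)+a(z_+-w)\,u''(w)+az_+\left(\frac{u(w+h)+u(w-h)-2u(w)}{h^2}-u''(w)\right).
\]
We have $|z_+-w|\le h$, and the last parenthesis is at most $h\|u'''\|_\infty/3$ in absolute value by Taylor's formula. The drift is thus bounded by $h(\alpha+a+az_+)e^{-\alpha(T-s)}\|g\|_{3,\infty}$. Integrating over $[0,T]$ and using Lemma~\ref{L1}, we get
\[
\left|\E[g(X_T+h)]-u(T,x+h)\right|\le C(1+x)\|g\|_{3,\infty}\,h,
\]
with $C$ independent of $x$. Removing the two shifts by $h$ costs at most $2h\|g\|_{3,\infty}$. \qed

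\subsection{Proof of Theorem~\ref{T1}}

In both expectations, replace the last two arguments of $g$ by $(v_0,\alpha/b)$. By Proposition~\ref{prop:lln}, this costs at most $C\|g\|_{3,\infty}(\eta+T^{-1/2})$. Then apply Proposition~\ref{prop:marg} to $g(\cdot,v_0,\alpha/b)$, and recall that $h\le\eta$. \qed

\section{Proof of Theorem~\ref{T2}: consistencies}\label{sec:T2}

By Proposition~\ref{prop:lln}, $(I_T,J_T)\to(v_0,\alpha/b)$ in probability. This settles the case of $\widehat v_0=I_T$.

For $\widehat a$, introduce the martingale $K=h(\widetilde Z^++\widetilde Z^-)$. It has the same bracket as $M=h(\widetilde Z^+-\widetilde Z^-)$, so $\E[K_T^2]\le CT$. From $[X]_T=hK_T+2a\int_0^T(X_s)_+ds$ we get
\begin{equation}\label{eq:a}
\widehat a-a=\frac h{2I_T}\left(\frac{K_T}T+D_T\right),\qquad
D_T=\frac{2a}{hT}\int_0^T\left((X_s)_+-X_s\right)ds.
\end{equation}
The difference $z_+-z$ lies in $[0,h]$ and vanishes unless $y<\eta$. It is therefore at most $h\eta^2/y^2$, and~\eqref{eq:neg} yields
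\begin{equation}\label{eq:D}
D_T\ge0,\qquad\E[D_T]\le C\eta^2.
\end{equation}
Hence $\widehat a\to a$ in probability. Finally, $I_T-1/J_T\to a/\alpha>0$, so $\widehat\alpha\to\alpha$ in probability. \qed

\section{Proof of Theorem~\ref{T3}: asymptotic normalities}\label{sec:T3}

We first treat the three martingales jointly.

\begin{proposition}\label{prop:clt}
Assume that $2a<\alpha v_0$, and let $S=(M,L,K)^\top$. As $N,T\to\infty$,
\[
\frac{S_T}{\sqrt T}\xrightarrow{\ \mathcal L\ }\mathcal N_3(0,\Sigma),\qquad
\Sigma=2a\begin{pmatrix}v_0&1&0\\1&\alpha/b&0\\0&0&v_0\end{pmatrix}.
\]
\end{proposition}

\begin{proof}
When $Z^\pm$ jumps from the state $z$, the vector $S$ jumps by $h(\pm1,\pm q_\pm,1)^\top$, where $q_\pm=\pm h^{-1}\log(1\pm h/y)$. By the mean value theorem, $q_\pm$ lies between $1/(y+h)$ and $1/(y-h)$. As $y>2h$, this gives $0<q_\pm\le2/y$ and $|q_\pm-1/y|\le2h/y^2$. In particular, the jumps of $S$ have norm at most~$2$. Using $0\le y-z_+\le\eta$ and $2h\le\eta$, we also get
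\[
|z_+-z|\le\eta,\qquad|z_+q_\pm-1|\le\frac{2\eta}y,\qquad\left|z_+q_\pm^2-\frac1y\right|\le\frac{5\eta}{y^2}.
\]
Each of the two jumps has rate $az_+/h^2$. So the predictable bracket $\langle S\rangle$ has density
\[
az_+\begin{pmatrix}2&q_++q_-&0\\q_++q_-&q_+^2+q_-^2&q_+-q_-\\0&q_+-q_-&2\end{pmatrix}
=2a\begin{pmatrix}z&1&0\\1&1/y&0\\0&0&z\end{pmatrix}+\rho(y),
\]
where the entries of $\rho(y)$ are bounded by $C\eta(1+y^{-2})$. By~\eqref{eq:neg}, the time average of $\rho(Y_s)$ has $L^1$ norm at most $C\eta$. Proposition~\ref{prop:lln} then shows that $\langle S\rangle_T/T\to\Sigma$ in $L^1$.

This holds however $N$ and $T$ tend to infinity. We may thus replace $T$ by $tT$ and obtain $\langle S\rangle_{tT}/T\to t\Sigma$ for each $t>0$. The martingales $(S_{tT}/\sqrt T)_{t\ge0}$ have jumps bounded by $2/\sqrt T$, so Theorem~\ref{thm:mclt} applies to them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
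Write $\op$ for a term tending to zero in probability, and suppose that $\sqrt T\eta\to0$. By~\eqref{eq:rem} and~\eqref{eq:D}, the identities~\eqref{eq:I}, \eqref{eq:J} and~\eqref{eq:a} become
\[
\sqrt T\left(I_T-v_0,\ J_T-\frac\alpha b,\ \sqrt N(\widehat a-a)\right)
=\frac1{\sqrt T}\left(\frac{M_T}\alpha,\ -\frac{L_T}b,\ \frac{K_T}{2v_0}\right)+\op.
\]
By Proposition~\ref{prop:clt}, this vector converges in law to $(G_I,G_J,G_a)$. Since $b=\alpha v_0-a$, the definition of $\widehat\alpha$ can be rewritten as
\begin{equation}\label{eq:alpha}
\widehat\alpha-\alpha=\frac{(\widehat a-a)-\alpha(I_T-v_0)-(bJ_T-\alpha)/J_T}{I_T-1/J_T}.
\end{equation}
The denominator tends to $a/\alpha$ and $J_T$ tends to $\alpha/b$. Slutsky's theorem gives the stated limit.

For the converse, pass to a subsequence along which $\sqrt T\eta\ge c>0$. Insert~\eqref{eq:I}, \eqref{eq:J} and~\eqref{eq:a} in~\eqref{eq:alpha}. We have $D_T\ge0$, and $R_T\ge\alpha\eta J_T$ by Lemma~\ref{lem:key}. So, with probability tending to one,
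\[
\sqrt T(\widehat\alpha-\alpha)\ge\frac{bL_T-\alpha M_T}{a\sqrt T}+\frac{\alpha^2c}a+\op.
\]
By Proposition~\ref{prop:clt}, the right-hand side converges in law to $\mathcal N(\alpha^2c/a,2\alpha)$. Any limit law of the left-hand side therefore gives mass greater than $1/2$ to $[\alpha^2c/(2a),\infty)$, and cannot be a centered Gaussian.
\end{proof}

\appendix

\section{The CIR semigroup}\label{sec:A}

The next lemma is known; see \cite[Proposition~4.1]{Alf} and \cite[Section~5]{AL}. We include the proof to make the decay in time explicit. It is used only for Proposition~\ref{prop:marg}.

\begin{lemma}\label{lem:semi}
Let $g\in C^3_b(\R)$ and $u(t,w)=\E_w[g(\bar X_t)]$. Then $u$ is of class $C^{1,3}$ on $\R_+^2$, it solves $\partial_tu=\bar Au$, and $|\partial_w^ku(t,w)|\le e^{-k\alpha t}\|g^{(k)}\|_\infty$ for $0\le k\le3$.
\end{lemma}

\begin{proof}
Let $\nu=\alpha v_0/a$ and $c_t=a(1-e^{-\alpha t})/\alpha$, and let $\Gamma_s$ be a Gamma variable of shape~$s$ and scale one. For $t>0$, the noncentral chi-square transition law of $\bar X$ \cite{CIR} is the law of $c_t\Gamma_{\nu+\Pi}$, where $\Pi$ is an independent Poisson variable with mean $we^{-\alpha t}/c_t$. Its Laplace transform is $(1+\lambda c_t)^{-\nu}\exp(-\lambda we^{-\alpha t}/(1+\lambda c_t))$, so the transition law is weakly continuous in $(t,w)\in\R_+^2$.

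Put $m_j(g)=\E[g(c_t\Gamma_{\nu+j})]$, so that $u=\E[m_\Pi(g)]$. The derivative of $u$ with respect to the mean of $\Pi$ is $\E[m_{\Pi+1}(g)-m_\Pi(g)]$. An integration by parts gives $m_{j+1}(g)-m_j(g)=c_t\,m_{j+1}(g')$. Iterating, with $\Gamma_k$ independent of $\bar X$ and $\Gamma_0=0$,
\[
\partial_w^ku(t,w)=e^{-k\alpha t}\,\E\left[m_{\Pi+k}\big(g^{(k)}\big)\right]=e^{-k\alpha t}\,\E_w\left[g^{(k)}\left(\bar X_t+c_t\Gamma_k\right)\right].
\]
The last expression is also valid at $t=0$. It gives the bounds and the joint continuity of these derivatives. Finally, by the Markov property and It\^o's formula,
\[
u(t+s,w)-u(t,w)=\E_w\int_0^s\bar Au(t,\bar X_\theta)\,d\theta.
\]
So $u(\cdot,w)$ is continuous with the continuous right derivative $\bar Au(\cdot,w)$, which is then its derivative.
\end{proof}

\section{Proof of Lemma~\ref{L1}: a priori estimates}\label{sec:B}

The process jumps only from positive states, and it moves towards $v_0>0$ between jumps. Hence $X>-h$. Solving~\eqref{eq:XN} as a linear equation gives
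\[
X_t=v_0+(x-v_0)e^{-\alpha t}+h\int_0^te^{-\alpha(t-s)}\,d(Z^+_s-Z^-_s)\le x+v_0+hZ_t,\qquad Z=Z^++Z^-.
\]
If $\tau_n$ is the $n$-th jump time, then $\E[Z_{t\wedge\tau_n}]\le2Na\int_0^t(x+v_0+h\,\E[Z_{s\wedge\tau_n}])\,ds$. Gr\"onwall's lemma and monotone convergence give $\E[Z_t]<\infty$, and in particular there is no explosion. So $Z^+-Z^-$ is a martingale and $\E[X_t]=v_0+(x-v_0)e^{-\alpha t}\le x+v_0$. It remains to note that $|X_t|\le X_t+2h$. \qed

\section{A Central Limit Theorem for Martingales with Small Jumps}\label{sec:C}

The following is a special case of \cite[Theorem~7.1.4]{EK}; see also \cite[Theorem~2.1(ii)]{Whitt}.

\begin{theorem}\label{thm:mclt}
For $n\ge1$, let $S^n$ be a square-integrable c\`adl\`ag martingale in $\R^d$, with $S^n_0=0$ and with continuous predictable bracket $\langle S^n\rangle$. Assume that the jumps of $S^n$ are bounded by constants tending to zero. Assume also that $\langle S^n\rangle_t\to t\Sigma$ in probability for each $t>0$, where $\Sigma$ is a deterministic covariance matrix. Then $S^n_1$ converges in law to $\mathcal N_d(0,\Sigma)$.
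\end{theorem}

\end{document}
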